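# A Partial-Sum Proof for Linear Programs with Flexibility: Inequality Constraints

Claude

*Autonomous unpublished manuscript*

Friedman and Reklaitis (1975) studied linear inequalities in nonnegative variables whose coefficients vary in symmetric intervals, either independently, or subject to one linear equation per column, or subject to one per row. They showed that the points feasible under every variation form a polyhedron, and gave a finite cutting plane algorithm for the row case. This paper derives their results from one lemma, proved by summation by parts. The lemma replaces the optimal vertex theorem, the knapsack theorem and a separate column calculation, and no duality is used. As in the original, termination presupposes that the linear programs met by the algorithm have optimal solutions.

## SCOPE

A linear program with flexibility selects a policy for the nominal data, together with a priced correction that makes the policy feasible for all admissible data. The corrected policy must therefore satisfy infinitely many inequalities.

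The main theorem of Friedman and Reklaitis, stated as their Propositions 1 to 4, reduces this requirement to finite form. With independent or column dependent variations, one explicit inequality per constraint suffices. With row dependent variations, finitely many suffice, and a sorting rule generates them as they are needed.

The object here is a simpler proof of the whole theorem, including the explicit coefficients, the description by basic solutions and the correctness of the sorting rule. The four propositions keep their original numbers.

## CONCLUSIONS AND SIGNIFICANCE

The independent case is easy because every coefficient can take its largest value at the same time. A linear dependence destroys this property for the coefficients, but their weighted partial sums still have it. These sums form a path from zero back to zero with bounded steps, and one such path lies above all the others.

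That highest path supplies the entire theorem. Its first step is the column formula, and its successive steps are the output of the sorting rule. It depends on the policy only through an ordering of the variables, so polyhedrality and termination follow because there are finitely many orderings.

The original paper also asserts, without proof, that simultaneous row and column dependence can be handled. Proposition 5 proves this by a short separate argument. A few slips in the original statements are corrected where they arise.

---

Two lines of proof are available in the literature:

i) the vertex argument
ii) the duality argument

The first is that of Friedman and Reklaitis, and in streamlined form it is the simplest earlier proof of the whole theorem known to me. It has three ingredients. One is the theorem that a linear function on a polytope attains its maximum at one of finitely many vertices. Another is the greedy solution of the continuous knapsack problem (Dantzig, 1957), reached through sign changes and rescaling. The third is a separate maximization for dependent columns, a case that also falls under the work of Soyster (1973).

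The second is standard in robust optimization (Ben-Tal and Nemirovski, 1999; Bertsimas et al., 2011). Each constraint is treated separately, and its worst case is rewritten by strong duality. This gives a single linear program of polynomial size even for dependent rows, so iteration can be avoided. The statements about the sorting rule and termination still require a further argument.

The present proof keeps the separation into constraints and lets one closed formula do the work of all three ingredients of the first approach. A reader who takes those ingredients for granted will find that approach short as well. The saving is that they need be neither quoted nor proved.

The ideas behind the formula are not new. For unit weights, the bound on partial sums appears in the theory of probability intervals (de Campos et al., 1994), which is the closest earlier work. Sorting followed by summation by parts underlies the greedy algorithm of Edmonds (1970). Givan et al. (2000) use the finiteness of orderings for interval Markov decision processes. Goldberg et al. (2025) use the greatest element of a set with bounded differences to simplify robust constraints. The contribution claimed here is the reduction of all four propositions to this one calculation. No result of these papers is assumed.

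## LINEAR PROGRAMS WITH FLEXIBILITY

Let $A$ be an $M\times N$ matrix with rows $a_i$, let $b\in\mathbb R^M$, and let $\alpha_{ij},\beta_i\ge0$. A perturbation $(\delta A,\delta b)$ is *admissible* if, for all $i$ and $j$,

$$|\delta a_{ij}|\le\alpha_{ij},\qquad |\delta b_i|\le\beta_i \tag{1}$$

$$\sum_k\eta_{kj}\,\delta a_{kj}=0,\qquad \sum_k\mu_{ik}\,\delta a_{ik}=0 \tag{2}$$

The $\eta_{ij}$ and $\mu_{ij}$ are given real numbers, taken to be zero in any column or row that carries no dependence. Put

$$F(\delta A,\delta b)=\{y\ge0:(A+\delta A)y\le b+\delta b\}$$

The *permanently feasible set* $F^*$ is the intersection of these sets over all admissible perturbations. It lies in the nominal region $F(0)$. The problem with flexibility is

$$\begin{aligned}&\text{Minimize}&&cx+c^+z^++c^-z^-\\&\text{Subject to}&&x\in F(0),\quad z^+,z^-\ge0,\quad y=x+z^+-z^-\in F^*\end{aligned}\tag{3}$$

For $t\in\mathbb R^N$, the *cut* $(i,t)$ is the inequality

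$$(a_i+t)\cdot y\le b_i-\beta_i \tag{4}$$

Let $U_i$ be the set of $i$th rows of admissible matrices $\delta A$. Constraint $i$ involves only that row and $\delta b_i$, and the worst value $\delta b_i=-\beta_i$ is always available. Hence

$$F^*=\{y\ge0: y\text{ satisfies cut }(i,t)\text{ for all } i\text{ and all }t\in U_i\}\tag{5}$$

## PERMANENTLY FEASIBLE SET

Consider a single row or column, with its index suppressed. Its perturbations form a set

$$U=\{t:\ \mu\cdot t=0,\ |t_j|\le\alpha_j\text{ for all }j\}$$

Given $y\ge0$, number the coordinates so that $\mu_j\ne0$ exactly for $j\le n$, and so that the ratios $r_j=y_j/\mu_j$ satisfy $r_1\ge\dots\ge r_n$. Ties may be broken in any way. With $w_j=|\mu_j|\alpha_j$ and empty sums equal to zero, define

$$h_k=\min\{w_1+\dots+w_k,\ \ w_{k+1}+\dots+w_n\},\qquad k=0,\dots,n \tag{6}$$

$$t_j^*=\frac{h_j-h_{j-1}}{\mu_j}\quad(j\le n),\qquad t_j^*=\alpha_j\quad(j>n) \tag{7}$$

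**Lemma.** The vector $t^*$ lies in $U$ and maximizes $t\cdot y$ over $U$.

*Proof:* From $k-1$ to $k$ each sum in (6) changes by $\pm w_k$, so $|h_k-h_{k-1}|\le w_k$. Also $h_0=h_n=0$. Thus $t^*\in U$.

For any $t\in U$, the partial sum

$$s_k=\mu_1t_1+\dots+\mu_kt_k=-(\mu_{k+1}t_{k+1}+\dots+\mu_nt_n)$$

is at most each of the two sums in (6), so $s_k\le h_k$. Since $t_ky_k=r_k(s_k-s_{k-1})$ for $k\le n$, and $s_0=s_n=0$,

$$t\cdot y=\sum_{k=1}^{n-1}(r_k-r_{k+1})\,s_k+\sum_{j>n}y_j\,t_j \tag{8}$$

The coefficients $r_k-r_{k+1}$ and $y_j$ are nonnegative, and $t^*$ attains all the bounds $s_k\le h_k$ and $t_j\le\alpha_j$ $(j>n)$ at once. ∎

### Case 1: Independent Perturbations

**Proposition 1.** If $\eta=0$ and $\mu=0$, then

$$F^*=\{y\ge0:(A+\alpha)y\le b-\beta\}$$

*Proof:* Row $i$ of $\alpha$ belongs to $U_i$ and is at least as large, in every coordinate, as any other member. For $y\ge0$ its cut therefore implies all the other cuts for row $i$ in (5). ∎

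### Case 2: Column-Dependent Perturbations

**Proposition 2.** If $\mu=0$, then $F^*=\{y\ge0:(A+\alpha^*)y\le b-\beta\}$, where

$$\alpha^*_{ij}=\begin{cases}\min\Big\{\alpha_{ij},\ \displaystyle\sum_{k\ne i}\frac{|\eta_{kj}|\,\alpha_{kj}}{|\eta_{ij}|}\Big\}&\text{if }\eta_{ij}\ne0\\[2mm]\alpha_{ij}&\text{if }\eta_{ij}=0\end{cases}$$

*Proof:* Fix $i$ and $j$, and negate the equation of column $j$ if necessary so that $\eta_{ij}\ge0$. Apply the Lemma to that column, with the $i$th unit vector as objective. If $\eta_{ij}=0$, the largest value of $\delta a_{ij}$ is $\alpha_{ij}$. Otherwise index $i$ comes first in the ordering, and the largest value is $h_1/\eta_{ij}=\alpha^*_{ij}$.

The columns can be chosen separately, so for fixed $i$ one admissible matrix attains all $N$ of these maxima. Row $i$ of $\alpha^*$ is thus the greatest member of $U_i$, and the conclusion follows as in Case 1. ∎

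Note that the whole matrix $\alpha^*$ need not be admissible. By (5), it is enough that its rows be attained one at a time.

### Case 3: Row-Dependent Perturbations

If $\eta=0$, then $U_i$ is the set $U$ formed from the $\alpha_{ij}$ and $\mu_{ij}$ of row $i$. Let $S_i$ be its set of basic feasible solutions, that is, the points of $U_i$ uniquely determined by the equation and the bounds which they attain. Let $G_i$ be the set of vectors (7) that arise for row $i$ as $y\ge0$ varies, written in the original numbering.

**Proposition 3.** If $\eta=0$, then (5) remains true with every $U_i$ replaced by $G_i$, or by $S_i$, and $F^*$ is polyhedral.

*Proof:* By the Lemma, $G_i$ lies in $U_i$ and contains a maximizer of $t\cdot y$ for every $y\ge0$. It can therefore replace $U_i$ in (5). Formula (7) depends on $y$ only through the ordering, so $G_i$ is finite and $F^*$ is polyhedral.

For the statement about $S_i$, it suffices to show $G_i\subset S_i$. If $n=0$, every coordinate of $t^*$ is at a bound. Otherwise let $\theta=\frac12(w_1+\dots+w_n)$, and let $p\ge1$ be the first index with $w_1+\dots+w_p\ge\theta$. The minimum in (6) is the first sum for $k<p$ and the second for $k\ge p$. Hence

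$$t_j^*=\alpha_j\operatorname{sgn}\mu_j\quad(j<p),\qquad t_j^*=-\alpha_j\operatorname{sgn}\mu_j\quad(p<j\le n) \tag{9}$$

Every coordinate other than $p$ is at a bound, and the equation determines $t_p^*$ because $\mu_p\ne0$. ∎

The description by $S_i$ is the original one, with the term $-\beta_i$ restored in the dependent rows. Counting the choices of $p$ and of the bounds gives $|G_i|\le N2^{N-1}$. The count $2^{N-1}$ in the original proof is too small, as the Example shows.

## SOLUTION PROCEDURES

For a finite list $L$ of cuts taken from (5), consider the linear program

$$\begin{aligned}&\text{Minimize}&&cx+c^+z^++c^-z^-\\&\text{Subject to}&&Ax\le b,\quad x,z^+,z^-\ge0,\quad x\ge z^-\\&&&y=x+z^+-z^-\text{ satisfies the cuts in }L\end{aligned}\tag{10}$$

Its constraints imply $y\ge0$.

When the flexibility costs $c^\pm$ are nonnegative, adding $x\ge z^-$ to (3) loses nothing. Indeed, subtracting $\min\{z_j^+,z_j^-\}$ from both $z_j^+$ and $z_j^-$ preserves $y$, does not raise the cost, and leaves $x_j-z_j^-=\min\{x_j,y_j\}\ge0$.

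For such costs, Cases 1 and 2 are solved by (10) with $L$ equal to the $M$ cuts of Proposition 1 or 2. This is the doubled program, with $2M$ constraints apart from the sign conditions and $x\ge z^-$. In Case 3 the list is built up iteratively.

## ALGORITHM FOR ROW DEPENDENCE

Begin with $L$ empty, $z^+=z^-=0$, and $x$ a minimizer of $cx$ on $F(0)$.

I. At $y=x+z^+-z^-$, compute the vector $t^*$ of each row $i$ and form the cut $(i,t^*)$.

II. Stop if $y$ satisfies these $M$ cuts.

III. Add the violated cuts to $L$, and any of the others if desired. Replace $(x,z^+,z^-)$ by an optimal solution of (10), and return to step I.

Adding all $M$ cuts each time gives the linear programs of Friedman and Reklaitis. Their step II inspects only the dependent rows. The other rows must also be tested on the first pass, when their cuts have not yet been imposed.

### Cut Generation

The original sorting rule orders the ratios, finds the index $p$, and assigns the values (9). For $\theta>0$ it gives coordinate $p$ the value $(2\Delta-1)\alpha_p\operatorname{sgn}\mu_p$, where $\gamma=w_1+\dots+w_{p-1}$ and $\Delta=(\theta-\gamma)/w_p$. This agrees with (7), because

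$$h_p-h_{p-1}=(2\theta-\gamma-w_p)-\gamma=(2\Delta-1)w_p$$

The Lemma therefore proves that rule correct. Formula (7) also covers $\theta=0$ and the coordinates with $\mu_j=0$, which the rule leaves unspecified.

**Proposition 4.** Suppose that $\eta=0$ and that the linear programs met by the algorithm have optimal solutions. Then it stops with $y\in F^*$ after at most $MN2^{N-1}$ executions of step III. If $c^\pm\ge0$, the final point is optimal for (3).

*Proof:* The current $y$ satisfies every cut in $L$, so each execution of step III adds a new one. Only $\sum_i|G_i|\le MN2^{N-1}$ cuts can be generated, so the algorithm stops. By the Lemma, the cuts then satisfied in step II are the worst ones at $y$, and (5) gives $y\in F^*$.

If $c^\pm\ge0$, every iterate, including the first, solves (10) for the current list. That program is a relaxation of (3) with the harmless condition $x\ge z^-$ added. The final point is feasible for (3), and hence optimal. ∎

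The solvability hypothesis is tacit in the original, since the algorithm is otherwise undefined. It holds whenever $F^*\ne\emptyset$, $c^\pm\ge0$, and $cx$ is bounded below on $F(0)$. In that event any $x\in F^*$ with $z^\pm=0$ is feasible for every program, and a feasible linear program that is bounded below attains its minimum. If step II allows a positive tolerance, the same proof gives termination with every perturbed constraint met within that tolerance.

### Simultaneous Dependence

When rows and columns are both dependent, a different finite label takes the place of the ordering. Propositions 1 to 4 do not rely on this subsection. The device used is the familiar one of extending a segment beyond a maximizer (compare Rockafellar, 1970, Theorem 32.1).

**Proposition 5.** For arbitrary $\eta$ and $\mu$, the set $F^*$ is polyhedral. Suppose that step I takes, for each $i$, row $i$ of any admissible $\delta A$ maximizing $(\delta A\,y)_i$, and that the linear programs met have optimal solutions. Then the conclusions of Proposition 4 hold, with the bound $M3^{MN}$.

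*Proof:* Maximizers exist by compactness. Let the *pattern* of an admissible matrix record which entries are at their upper bounds and which are at their lower bounds. There are at most $3^{MN}$ patterns.

Suppose $D$ is a maximizer for $i$ and $y$, and $E$ is admissible with the same pattern. For small $\varepsilon>0$ the matrix $D+\varepsilon(D-E)$ is admissible, since it satisfies (2) and moves no entry that is at a bound. Maximality gives $((D-E)y)_i\le0$, so $E$ is also a maximizer.

The rows of one matrix from each pattern therefore suffice in (5), and $F^*$ is polyhedral. Moreover, a violated cut found in step I cannot share its row index and pattern with a cut already in $L$, for the two would have equal left sides at $y$. This bounds the number of executions of step III. Feasibility and optimality follow as in Proposition 4. ∎

## EXAMPLE

In the refinery problem of Friedman and Reklaitis, the lube process has yields $(0.4,\,0.1,\,0.2,\,0.2)$. Their variations sum to zero and are bounded by $(0.05,\,0.01,\,0.015,\,0.015)$. The largest increase in the first yield is $h_1=\min\{0.05,\,0.04\}=0.04$, as they report.

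In the dual problem these yields form the row of a constraint of type $\ge$, so $t^*$ is subtracted from the row. The corresponding variables have the values $(133.33,\,100,\,0,\,600)$, which give the ordering $4,1,2,3$. Then

$$(h_0,\dots,h_4)=(0,\ 0.015,\ 0.025,\ 0.015,\ 0)$$

In the original numbering $t^*=(0.01,\,-0.01,\,-0.015,\,0.015)$. The perturbed yields are $(0.39,\,0.11,\,0.215,\,0.185)$, again in agreement with their calculation.

Finally, take a single row with $N=3$, $a_1=0$, $b_1=1$, $\beta_1=0$, and all $\alpha_{1j}=\mu_{1j}=1$. Every ordering gives $h=(0,1,1,0)$, so

$$F^*=\{y\ge0:\ y_j-y_k\le1\text{ for all }j\ne k\}$$

Each permutation of $(2,1,0)$ violates exactly one of these six cuts, and a different one in each case. All six are needed, whereas $2^{N-1}=4$.

## NOTATION

$A,\ b$ = nominal matrix and right-hand side
$c,\ c^\pm$ = costs of the policy and of flexibility
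$F(0),\ F^*$ = nominal and permanently feasible sets
$G_i$ = vectors given by (7) for row $i$
$h_k$ = largest possible value of $s_k$
$L$ = list of cuts
$M,\ N$ = numbers of constraints and variables
$n$ = number of nonzero coefficients in a dependence equation
$r_j$ = ratio $y_j/\mu_j$
$S_i$ = basic feasible solutions of $U_i$
$s_k$ = weighted partial sum of a perturbation
$U_i$ = admissible perturbations of row $i$
$w_j$ = step bound $|\mu_j|\alpha_j$
$x,\ z^\pm,\ y$ = policy, corrections and corrected policy
$\alpha,\ \beta$ = bounds on the perturbations
$\eta,\ \mu$ = coefficients of the column and row equations

## LITERATURE CITED

Ben-Tal, A., and A. Nemirovski, "Robust Solutions of Uncertain Linear Programs," *Oper. Res. Lett.*, **25**, 1 (1999).

Bertsimas, D., D. B. Brown, and C. Caramanis, "Theory and Applications of Robust Optimization," *SIAM Rev.*, **53**, 464 (2011).

Dantzig, G. B., "Discrete-Variable Extremum Problems," *Operations Res.*, **5**, 266 (1957).

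de Campos, L. M., J. F. Huete, and S. Moral, "Probability Intervals: A Tool for Uncertain Reasoning," *Int. J. Uncertainty Fuzziness Knowledge-Based Systems*, **2**, 167 (1994).

Edmonds, J., "Submodular Functions, Matroids, and Certain Polyhedra," in *Combinatorial Structures and Their Applications*, p. 69, Gordon and Breach, New York (1970).

Friedman, Y., and G. V. Reklaitis, "Flexible Solutions to Linear Programs under Uncertainty: Inequality Constraints," *AIChE J.*, **21**, 77 (1975).

Givan, R., S. Leach, and T. Dean, "Bounded-Parameter Markov Decision Processes," *Artificial Intelligence*, **122**, 71 (2000).

Goldberg, N., M. Poss, and S. Shtern, "Smooth Uncertainty Sets: Dependence of Uncertain Parameters via a Simple Polyhedral Set," arXiv:2510.08843 (2025).

Rockafellar, R. T., *Convex Analysis*, Princeton Univ. Press, Princeton, N. J. (1970).

Soyster, A. L., "Convex Programming with Set-Inclusive Constraints and Applications to Inexact Linear Programming," *Operations Res.*, **21**, 1154 (1973).
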